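\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ROU}{\textsc{rou}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WW}{\mathcal{W}}

\begin{document}
\title{The order of the error in the functional central limit theorem for the idleness process of a positive recurrent reflected diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine, up to absolute constants, the Wasserstein distance in the uniform norm between the centered idleness process of a reflected diffusion and Brownian motion. The result holds for every positive recurrent diffusion on the half-line with continuous, nondegenerate coefficients, and for every time horizon above an explicit threshold. For reflected Ornstein-Uhlenbeck processes it gives the exact order of the error in the functional central limit theorem of Mandjes and Spreij, uniformly in the parameters.
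\end{abstract}

\section{Introduction}

Reflected Ornstein-Uhlenbeck (\ROU) processes arise as heavy-traffic limits of queues with impatient customers, see Ward and Glynn \cite{WG}. The process that enforces the reflection then measures unused service capacity, and is called the idleness process. Mandjes and Spreij \cite{MS} proved a functional central limit theorem for it, after the doubly reflected case had been treated in \cite{HMS}. Their theorem does not tell how accurate the Brownian approximation is, or for which combinations of parameters and time horizon it can be used. We answer both questions, for a much larger class of diffusions.

\medskip
Let $b$ and $\sigma>0$ be continuous functions on $[0,\infty)$, and let $Y\geq0$ be a weak solution of
\begin{equation}\label{eq:sde}
\dd Y_t=b(Y_t)\,\dd t+\sigma(Y_t)\,\dd W_t+\dd L_t,\qquad Y_0=x\geq0 .
\end{equation}
The idleness process $L$ is continuous and nondecreasing, starts at zero, and grows only when $Y=0$. The \ROU\ process has constant $\sigma$ and $b(y)=\alpha-\gamma y$ with $\gamma>0$. Our standing assumption is that $Y$ is positive recurrent. That is, $\sigma^{-2}(y)\exp(\int_0^y2b/\sigma^2)$ can be normalized to a probability density $p$, and the scale function
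\[
s(y)=\int_0^y\frac{2\,\dd z}{\sigma^2(z)p(z)}
\]
tends to infinity. With $\bar F(y)=\int_y^\infty p$, put
\[
q=\tfrac12\sigma^2(0)p(0),\quad M(u)=\bar F(s^{-1}(u)),\quad I(u)=\int_0^uM,\quad v_T^2=2\int_0^TM^2,
\]
and $\tau=qv_\infty\in(0,\infty]$. The central quantity of this paper is
\[
D(T)=\sup_{0<u\leq T}\Big\{I(u)+uM(u)\log\frac Tu\Big\}.
\]
We call a horizon $T$ \emph{admissible} if $T\geq s(x)$ and $M(T)\leq\frac12$. All large $T$ are admissible.

Throughout, $B$ is a standard Brownian motion, $\iota(t)=t$, and $\|f\|_T=\sup_{t\leq T}|f(t)|$. The Wasserstein distance $\WW_T(X,X')$ is the infimum of $\ee\|X-X'\|_T$ over all couplings of the processes $X$ and $X'$. The letters $c,C$ denote positive \emph{absolute} constants, which may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.

\medskip
Our main result, Theorem~\ref{thm:main}, states that for all admissible $T$ and all $v\geq0$,
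\[
\WW_T(L-q\iota,\,qvB)\asymp q\big(D(T)+|v-v_T|\sqrt T\big).
\]
Moreover, $D(T)$ is comparable to the mean duration of the longest excursion from zero that $Y$ makes before $L$ reaches $qT$. No further moment or tail condition is needed, and $\tau$ may be infinite. When $\tau<\infty$, we consider as in \cite{MS}
\[
L^n_t=\frac{L_{nt}-qnt}{\tau\sqrt n}.
\]
Suppose that $\sigma$ is constant and $b$ is nonincreasing, as for any \ROU\ process. Then the Wasserstein and Prokhorov distances between $L^n$ and $B$ on $[0,1]$ are both $\asymp\log N/\sqrt N$, where $N=nq^2/\tau^2$, provided that $N\geq2$ and $n\geq s(x)$ (Theorem~\ref{thm:rou}).

Section~\ref{sec:old} reviews what is known and identifies what is missing for a result of this kind. Section~\ref{sec:new} contains the proofs, the applications to specific drifts, and the extension to other boundaries.

\section{Previous results}\label{sec:old}

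The proof in \cite{MS} follows the martingale method of Zhang and Glynn \cite{ZG}, developed for general reflected diffusions by Glynn and Wang \cite{GW}. In our notation it uses $h=qI\circ s$, for which
\[
L_t-qt=h(Y_t)-h(x)-\int_0^t(\sigma h')(Y_r)\,\dd W_r,\qquad \tau^2=\int_0^\infty(\sigma h')^2p .
\]
For a fixed \ROU\ process this yields weak convergence of $L^n$ to $B$ in $C[0,\infty)$ \cite[Theorem 3.5]{MS}.

Rates come from the strong approximation theory of Koml\'os, Major and Tusn\'ady \cite{KMT}. Their optimal rates were extended to renewal processes by Cs\"org\H{o}, Horv\'ath and Steinebach \cite{CHS}, and to Markov chains by Merlev\`ede and Rio \cite{MR}. Strong approximations for additive functionals of diffusions are given in \cite{CS,PB}. The closest results we know are those of Bashtova and Shashkin on cumulative processes, of which $L$ is an example. They bound the coupling error by $O(\log T)$ if the regeneration cycles have exponential moments \cite{BS1}, and by $o(T^{1/r})$ if they have moments of order $r>2$ \cite{BS2}.

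In particular, for a \emph{fixed} \ROU\ process an upper bound of order $\log n/\sqrt n$ can be deduced from \cite{BS1}. That logarithmic errors are unavoidable for non-Gaussian random walks goes back to B\'artfai \cite{Ba}. However, the constants in \cite{BS1,BS2} depend on the process in an unspecified way, and the rates are optimal for a class of processes, not for each of its members. What is new here is a two-sided formula for each individual diffusion, with constants that do not depend on it. Our couplings do depend on the horizon, and we make no almost sure statement.

We rely on the following theorem of Sakhanenko \cite{Sa}, quoted from \cite[Theorem 1]{Za}.

\begin{lemma}\label{lem:sakh}
Let $\theta>0$ and let $\xi_1,\dots,\xi_k$ be independent and centered, with $\theta\,\ee|\xi_j|^3e^{\theta|\xi_j|}\leq\ee\xi_j^2<\infty$. They can be coupled with independent centered Gaussian variables $\eta_j$ of the same variances so that
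\[
\ee\exp\Big(c\theta\max_{i\leq k}\Big|\sum_{j\leq i}(\xi_j-\eta_j)\Big|\Big)\leq1+\theta\Big(\sum_{j\leq k}\ee\xi_j^2\Big)^{1/2}.
\]
\end{lemma}

We want to apply this to the inverse of $L$, whose jumps are the durations of the excursions of $Y$. There are two difficulties. (1) The durations need not have any moment beyond the first, so a truncation level $y$ has to be read off from the coefficients. (2) After truncation, the obvious choice $\theta=c/y$ gives an error of $y$ times a logarithm, whereas we need an error of order $y$. Lemmas~\ref{lem:tail} and~\ref{lem:mix} resolve these points.

\section{The error bounds}\label{sec:new}

We first estimate the excursions of $Y$ and construct the couplings. The general theorems follow, and are then specialized. Successive couplings are always glued along their common marginal.

\subsection{Main results}

We begin with some properties of $D$.

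\begin{lemma}\label{lem:D}
Let $T>0$.
\begin{itemize}
\item[(i)] $I(T)\leq D(T)\leq T$, and $uM(u)\log(eT/u)\leq D(T)$ for $0<u\leq T$.
\item[(ii)] $v_T^2\log(e+T/v_T^2)\leq24D(T)$.
\item[(iii)] If $\sup_uuM(u)\leq A\leq T$, then $D(T)\leq A\log(eT/A)$ and $v_\infty^2-v_T^2\leq2A^2/T$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $g(u)=u\log(eT/u)$ increases from $0$ to $T$ on $(0,T]$. Part (i) follows from $uM(u)\leq I(u)\leq u$, and (iii) by inserting $M(u)\leq\min(1,A/u)$ in the definitions. For (ii), choose $a\leq T$ with $g(a)=D(T)$. For $a\leq u\leq T$, part (i) gives
\[
M(u)\leq\frac{g(a)}{g(u)}\leq\frac au\Big(1+\log\frac ua\Big).
\]
Hence $v_T^2\leq2a+2a\int_1^\infty(1+\log z)^2z^{-2}\,\dd z=12a$. As $z\log(e+T/z)$ increases in $z$, the left side of (ii) is at most $12a\log(e+T/a)\leq24g(a)$.
\end{proof}

Next we pass to Brownian excursions. Put $\Lambda=L/q$ and $m=-M'$. Then $m$ is a continuous probability density, with $m\circ s=\sigma^2p^2/2$. By It\^o's formula, $s(Y)-\Lambda$ is a local martingale with quadratic variation $2\int_0^\cdot\dd t/m(s(Y_t))$. So $s(Y)$ is obtained from a reflected Brownian motion $\beta$, with generator $\dd^2/\dd u^2$, by the time change inverse to $\int_0^\cdot m(\beta_r)\,\dd r$, and $\Lambda$ is the time-changed regulator of $\beta$.

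Indexed by the regulator, the excursions $\omega$ of $\beta$ form a Poisson point process with characteristic measure $\nn$. Write $\bar\omega$ for the height of $\omega$ and $\chi_u$ for its occupation density at level $u$. We use the following standard facts, see \cite[Chapters XI and XII]{RY} and \cite{PY}.
\begin{itemize}
\item[(E1)] $\nn(\bar\omega\geq a)=1/a$. Under $\nn$, the excursion is strong Markov with the transitions of $\beta$ killed at zero, whose Green function is $y\wedge z$.
\item[(E2)] $\nn(\chi_u>z)=u^{-1}e^{-z/u}$ for $z\geq0$, so that $\nn(\chi_u)=1$. On $\{\chi_u>0\}$, the conditional mean of $\chi_y$ given $\chi_u$ equals $\chi_u$ for all $y\geq u$.
\end{itemize}
Define
\[
\zeta_u=\int m(\omega_r)\one_{\{\omega_r\leq u\}}\,\dd r=\int_0^u\chi_z\,m(z)\,\dd z,\qquad\zeta=\zeta_\infty .
\]
Thus $\zeta$ is the duration of the corresponding excursion of $Y$. Let $S$ be the driftless subordinator with jumps $\zeta$, and $H$ the time at which $Y$ first hits zero. Then $H$ is independent of $S$, we have $\ee S_\ell=\ell$, and
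\begin{equation}\label{eq:inv}
\Lambda_t=\inf\{\ell\geq0:H+S_\ell>t\}.
\end{equation}

The last assertion of the next lemma is due to Knight \cite{Kn} and to Kotani and Watanabe \cite{KW}. We include a short proof.

\begin{lemma}\label{lem:kac}
For $0<u<\infty$,
\[
\nn(\zeta_u)=1-M(u),\qquad\nn(\zeta_u^2)=2\int_0^u(M(z)-M(u))^2\,\dd z .
\]
Furthermore, $\nn(\zeta_u>z)=\int e^{-\lambda z}\mu(\dd\lambda)$ for some measure $\mu$ on $(0,\infty)$ and all $z>0$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the bounded self-adjoint operator with kernel $y\wedge z$ on $L^2((0,u],m(z)\dd z)$. It is positive and injective, because $\langle f,\mathcal Kf\rangle=\int_0^u(\int_z^ufm)^2\,\dd z$. The Markov property and $\nn(\chi_z)=1$ give Kac's formula
\[
\nn(\zeta_u^k)=k!\,\langle1,\mathcal K^{k-1}1\rangle=k!\int r^{k-1}\nu(\dd r),\qquad k\geq1,
\]
where the spectral measure $\nu$ is finite and carried by $(0,\|\mathcal K\|]$. The cases $k=1,2$ are the first two claims. The formula also shows that the finite measures $z\,\nn(\zeta_u\in\dd z)$ and $z\int r^{-2}e^{-z/r}\nu(\dd r)\,\dd z$ have the same moments. The second has an exponential moment, so they coincide. Thus $\nn(\zeta_u>z)=\int r^{-1}e^{-z/r}\nu(\dd r)$.
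\end{proof}

We now show that a multiple of $D$ is a suitable truncation level.

\begin{lemma}\label{lem:tail}
Let $R>0$, $D=D(R)$ and $\hat\zeta=\zeta_R\wedge12D$. Then
\begin{equation}\label{eq:tail}
R\,\nn(\zeta_R>12D+z)\leq e^{-z/(4D)},\qquad z\geq0,
\end{equation}
and
\begin{equation}\label{eq:trunc}
\nn(\zeta-\hat\zeta)\leq\frac{5D}R,\qquad\big|\nn(\hat\zeta^2)^{1/2}-v_R\big|\leq\frac{8D}{\sqrt R}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $0<a\leq u$, that $\theta>0$, and that $4\theta zM(z)\leq1$ for all $z\leq u$. We claim that
\begin{equation}\label{eq:exp}
\nn\big(e^{\theta\zeta_u};\bar\omega\geq a\big)\leq a^{-1}e^{4\theta I(u)}.
\end{equation}
We use the Riccati iteration from Hille's non-oscillation theory \cite{Hi}. On $(0,u]$ put $\psi_0=0$ and
\[
\psi_{k+1}(z)=\theta(M(z)-M(u))+\int_z^u\psi_k^2 .
\]
By induction, $\psi_k$ increases with $k$ and $\psi_k(z)\leq1/(2z)$. Consequently
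\[
\int_0^u\psi_{k+1}\leq\theta I(u)+\int_0^uz\psi_k(z)^2\,\dd z\leq\theta I(u)+\frac12\int_0^u\psi_k .
\]
The limit $\psi$ therefore satisfies $\int_0^u\psi\leq2\theta I(u)$, $\psi(u)=0$ and $\psi'=-\theta m-\psi^2$. Extend it by zero beyond $u$, and set
\[
f(z)=\exp\int_0^z\psi,\qquad g(z)=f(z)\int_0^zf^{-2}.
\]
Then $1\leq f\leq e^{2\theta I(u)}$, $f(0)=1$, and $g(\varepsilon)/\varepsilon\to1$ as $\varepsilon\downarrow0$. On $(0,\infty)$ both functions are $C^1$ and piecewise $C^2$, and solve $\varphi''=-\theta m\one_{(0,u]}\varphi$.

With $A_r=\int_0^r(m\one_{(0,u]})(\beta_t)\,\dd t$, the processes $f(\beta)e^{\theta A}$ and $g(\beta)e^{\theta A}$ are thus nonnegative local martingales until $\beta$ hits zero. Writing $T_z$ for the hitting times of $\beta$, we obtain for $0<\varepsilon<a$
\[
\ee_\varepsilon\big[e^{\theta A_{T_a}};T_a<T_0\big]\leq\frac{g(\varepsilon)}{g(a)},\qquad\ee_a\,e^{\theta A_{T_0}}\leq f(a).
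\]
Apply (E1) to the part of the excursion after it reaches $\varepsilon$, and let $\varepsilon\downarrow0$. By monotone convergence, the left side of \eqref{eq:exp} is at most $f(a)/g(a)=(\int_0^af^{-2})^{-1}$. This proves \eqref{eq:exp}.

For $k\geq1$ let $u_k=Re^{1-k}$. By Lemma~\ref{lem:D}(i), we may take $u=u_k$, $a=u_{k+1}$ and $\theta=k/(4D)$ in \eqref{eq:exp}, and its right side is then at most $e^{2k}/R$. Partition the excursions into $E_1=\{\bar\omega\geq u_2\}$ and $E_k=\{u_{k+1}\leq\bar\omega<u_k\}$, $k\geq2$. On $E_k$ we have $\zeta_R=\zeta_{u_k}$. Markov's inequality gives
\[
R\,\nn(\zeta_R>12D+z)\leq\sum_{k\geq1}e^{2k}e^{-3k-kz/(4D)}\leq e^{-z/(4D)},
\]
which is \eqref{eq:tail}.

Integration yields $\nn(\zeta_R-\hat\zeta)\leq4D/R$ and $\nn((\zeta_R-\hat\zeta)^2)\leq32D^2/R$. By Lemma~\ref{lem:kac}, $\nn(\zeta-\zeta_R)=M(R)$ and $|\nn(\zeta_R^2)^{1/2}-v_R|\leq\sqrt{2R}\,M(R)$. Since $M(R)\leq D/R$, we arrive at \eqref{eq:trunc}.
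\end{proof}

We need Lemma~\ref{lem:sakh} in continuous time. By a \emph{centered subordinator} we mean a driftless subordinator minus its mean.

\begin{lemma}\label{lem:levy}
Let $Z$ be a centered subordinator with L\'evy measure $\Pi$ and $w^2=\int z^2\,\Pi(\dd z)<\infty$. Let $\theta>0$ satisfy $\theta\int z^3e^{\theta z}\,\Pi(\dd z)<w^2$. For every $T>0$ there is a coupling with
\[
\pp(\|Z-wB\|_T>z)\leq C\theta^2w^2T\,e^{-c\theta z},\qquad z\geq1/\theta .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\theta=1$. If $w^2T\leq1$, any coupling will do. Indeed, both $X=Z$ and $X=wB$ satisfy $\ee e^{\pm X_T}\leq e^{w^2T}$, and Doob's inequality for $\cosh X-1$ gives
\begin{equation}\label{eq:cosh}
\pp(\|X\|_T>z/2)\leq\frac{e^{w^2T}-1}{\cosh(z/2)-1}\leq Cw^2Te^{-z/2},\qquad z\geq1 .
\end{equation}

Now let $w^2T>1$, and write $Z=S'-a\iota$ with $S'$ a driftless subordinator. Since $|Z_\varepsilon|\leq\max(S'_\varepsilon,a\varepsilon)$, differentiating the moment generating function of $S'_\varepsilon$ gives
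\[
\ee|Z_\varepsilon|^3e^{|Z_\varepsilon|}\leq\varepsilon\int z^3e^z\,\Pi(\dd z)+O(\varepsilon^2),\qquad\varepsilon\downarrow0,
\]
whereas $\ee Z_\varepsilon^2=\varepsilon w^2$. So Lemma~\ref{lem:sakh} applies to the increments of $Z$ along a fine uniform grid of $[0,T]$. Fill in both paths according to their conditional laws.

As $S'$ is monotone, $\|Z-wB\|_T$ exceeds the maximal error on the grid by at most the largest oscillation $\eta$ of $a\iota+wB$ over a grid interval. By dominated convergence, $\ee e^\eta\leq2$ for a fine enough grid. The probability in question is then at most $(1+w\sqrt T)e^{-cz/2}+2e^{-z/2}$, which suffices.
\end{proof}

The following lemma removes the logarithm mentioned in Section~\ref{sec:old}. For a mixture of exponential laws, $\theta$ can be taken larger than $1/y$ by just the required factor.

\begin{lemma}\label{lem:mix}
Consider a driftless subordinator whose L\'evy measure satisfies $\Pi((z,\infty))=\int e^{-\lambda z}\mu(\dd\lambda)$, with $\mu$ a measure on $(0,\infty)$. Let $R,y>0$ satisfy $R\,\Pi((y,\infty))\leq1$. Let $Z$ be the centered subordinator obtained after replacing each jump $z$ by $z\wedge y$, and put $w^2=\ee Z_1^2$. For every $T>0$ there is a coupling with
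\[
\ee\big(\|Z-wB\|_T-Cy\big)^+\leq Cy\,T/R .
\]
\end{lemma}

\begin{proof}
Rescale time and space so that $R=y=1$, and write $\xi=\|Z-wB\|_T$. If $w\leq e$, Doob's inequality gives $\ee(\xi-1)^+\leq\ee\xi^2\leq16e^2T$ for any coupling.

Otherwise put $\kappa=\log w>1$ and $\theta=\kappa/40$. Let $\eta_\lambda$ be the minimum of $1$ and an exponential variable of rate $\lambda$. Then $w^2=\int\ee\eta_\lambda^2\,\mu(\dd\lambda)$, and the condition of Lemma~\ref{lem:levy} reads
\begin{equation}\label{eq:cond}
\int\theta\,\ee\big[\eta_\lambda^3e^{\theta\eta_\lambda}\big]\,\mu(\dd\lambda)<w^2 .
\end{equation}
For $\lambda>\kappa$ we have $\theta<\lambda/40$ and $\pp(\eta_\lambda\geq1/\lambda)=1/e$. Hence
\[
\theta\,\ee\big[\eta_\lambda^3e^{\theta\eta_\lambda}\big]\leq\frac{6\theta\lambda}{(\lambda-\theta)^4}\leq\frac1{2e\lambda^2}\leq\frac12\ee\eta_\lambda^2 ,
\]
so these $\lambda$ contribute at most $w^2/2$. On the other hand, $\int e^{-\lambda}\mu(\dd\lambda)\leq1$ implies $\mu((0,\kappa])\leq e^\kappa=w$. The remaining $\lambda$ therefore contribute at most
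\[
\theta e^\theta w=\tfrac1{40}w^{41/40}\log w<\tfrac12w^2 .
\]
This proves \eqref{eq:cond}. For $K\geq40$, integration of the bound in Lemma~\ref{lem:levy} gives
\[
\ee(\xi-K)^+\leq C\theta w^2Te^{-c\theta K}\leq CTw^{3-cK/40},
\]
which is at most $CT$ for a large absolute constant $K$.
\end{proof}

To invert Brownian motion with drift, we use for $v\geq0$ the variable
\[
Q_T=\sup_{0\leq a\leq a'\leq T}\big\{-\tfrac12(a'-a)-v(B_{a'}-B_a)\big\}.
\]
If $v>0$, it satisfies
\begin{equation}\label{eq:Q}
\pp(Q_T>z)\leq C\,\frac T{v^2}\,e^{-cz/v^2},\qquad z\geq v^2 .
\end{equation}
To see this, scale to $v=1$. For $T\leq1$, use $Q_T\leq2\|B\|_T$ and \eqref{eq:cosh}. For $T>1$, the supremum over $a\in[k,k+1]$ is at most
\[
\tfrac12+\sup_{k\leq a\leq k+1}(B_a-B_k)+\sup_{a'\geq k}\big\{-\tfrac12(a'-k)-(B_{a'}-B_k)\big\}.
\]
The middle term has a Gaussian tail and the last one is standard exponential. A union bound over the integers $0\leq k\leq T$ gives \eqref{eq:Q}.

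\medskip
We can now prove the upper bound, in a form that also controls deviations. Coupling twice, once before and once after the inversion, is the strategy of \cite{CHS}. The use of a truncated variance is classical, see Major \cite{Ma}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. If $T$ is admissible and $R\geq T$, then $L$ and $B$ can be coupled so that
\[
\ee\big(\|L-q\iota-qv_RB\|_T-CqD(R)\big)^+\leq CqD(R)\,\frac TR .
\]
In particular, $\pp\big(\|L-q\iota-qv_RB\|_T>2CqD(R)\big)\leq T/R$.
\end{theorem}

\begin{proof}
Write $D=D(R)$ and $v=v_R$. Call a random variable $\xi\geq0$ \emph{small} if $\ee(\xi-CD)^+\leq CDT/R$ with an absolute $C$. The sum of two small variables is small. Each of the following conditions implies smallness:
\begin{itemize}
\item[(a)] $\ee\xi\leq CDT/R$;
\item[(b)] $\ee\xi^2\leq CD^2T/R$;
\item[(c)] $\pp(\xi>z)\leq C(T/v^2)e^{-cz/v^2}$ for all $z\geq Cv^2$.
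\end{itemize}
For (b), use $(\xi-D)^+\leq\xi^2/D$. For (c), Lemma~\ref{lem:D}(ii) provides an absolute $K$ with $KD\geq Cv^2$ and $e^{-cKD/v^2}\leq v^2/R$. Then $\ee(\xi-KD)^+\leq CTv^2/R\leq CDT/R$.

\smallskip\noindent
\emph{Step 1: coupling of $S$.} Let $Z$ be the centered subordinator with jumps $\hat\zeta$, and $w^2=\nn(\hat\zeta^2)$. By Lemma~\ref{lem:kac} and \eqref{eq:tail}, Lemma~\ref{lem:mix} applies with $y=12D$. It gives a Brownian motion $B$, which we extend to $[0,\infty)$, such that $\|Z-wB\|_{4T}$ is small.

The process $S-\iota-Z$ is the centered subordinator with jumps $\zeta-\hat\zeta$. So by \eqref{eq:trunc}, $\|S-\iota-Z\|_{4T}$ satisfies (a) and $|w-v|\,\|B\|_{4T}$ satisfies (b). If $x>0$, the part of an excursion after it reaches $s(x)$ contributes to $\zeta$ an amount distributed as $H$. Thus (E1) and \eqref{eq:trunc} give
\[
\ee(H-12D)^+\leq s(x)\,\nn\big((\zeta-12D)^+\big)\leq5DT/R .
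\]
With $V=\iota+vB$, we conclude that $\delta=H+\|S-V\|_{4T}$ is small.

\smallskip\noindent
\emph{Step 2: inversion.} Let $\rho_t=\inf\{\ell:V_\ell>t\}$. The variable $Q=Q_{4T}$ is small by \eqref{eq:Q}, and
\begin{equation}\label{eq:growth}
V_{a'}-V_a\geq\tfrac12(a'-a)-Q,\qquad0\leq a\leq a'\leq4T .
\end{equation}
Suppose first that $\delta+Q<T$. Then $V_{4T}>T+\delta$ and $S_{4T}>T$, so $\rho_T$ and $\Lambda_T$ are at most $4T$. Let $t\leq T$. By \eqref{eq:inv}, either $t\leq H$ and $\Lambda_t=0$, or $S_{\Lambda_t-}\leq t-H\leq S_{\Lambda_t}$. As $V$ is continuous, in both cases $|V_{\Lambda_t}-t|\leq\delta$. Since $V_{\rho_t}=t$, \eqref{eq:growth} gives $|\Lambda_t-\rho_t|\leq2(\delta+Q)$.

If instead $\delta+Q\geq T$, we use $|\Lambda_t-\rho_t|\leq\max(\Lambda_T,\rho_T)$. In all cases,
\begin{equation}\label{eq:path}
\|\Lambda-\rho\|_T\leq4(\delta+Q)+(\Lambda_T-4T)^++(\rho_T-4T)^+ .
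\end{equation}

For the middle term, take $\lambda=1/(4v_T^2)$. Lemma~\ref{lem:kac} and $M(T)\leq\frac12$ give
\[
\nn(1-e^{-\lambda\zeta})\geq\lambda\,\nn(\zeta_T)-\tfrac12\lambda^2\,\nn(\zeta_T^2)\geq\tfrac38\lambda .
\]
Therefore
\[
\pp(\Lambda_T>4T+z)\leq e^{\lambda T}\,\ee e^{-\lambda S_{4T+z}}\leq\exp\Big(-\frac{3z}{32v_T^2}\Big).
\]
As $v_T^2\leq\min(v^2,2T)$, we have $z/v_T^2\geq z/(2v^2)+v^2/(4T)$ for $z\geq v^2$. Since $e^{-cv^2/T}\leq CT/v^2$, the variable $(\Lambda_T-4T)^+$ satisfies (c).

\smallskip\noindent
\emph{Step 3: coupling of $\rho$.} The process $\rho$ is the inverse Gaussian subordinator, with L\'evy measure $\Pi(\dd z)=(2\pi v^2z^3)^{-1/2}e^{-z/(2v^2)}\dd z$. Its mean and variance per unit time are $1$ and $v^2$. For $\theta=1/(8v^2)$,
\[
\theta\int z^3e^{\theta z}\,\Pi(\dd z)=\tfrac38\big(\tfrac43\big)^{5/2}v^2<v^2 .
\]
Lemma~\ref{lem:levy} gives a Brownian motion $B'$ for which $\xi=\|\rho-\iota-vB'\|_T$ satisfies (c). Further, $(\rho_T-4T)^+\leq\xi+(vB'_T-T/2)^+$, and the last term satisfies (c) by \eqref{eq:Q} applied to $-B'$.

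All terms on the right of \eqref{eq:path} are thus small, and hence so is $\|\Lambda-\iota-vB'\|_T$. Multiplication by $q$ gives the first assertion. The second follows by Markov's inequality.
\end{proof}

Let $J(T)$ be the largest jump of $S$ on $[0,T]$. This is the duration of the longest excursion of $Y$ from zero before $L$ reaches $qT$. The main result says that Theorem~\ref{thm:upper}, with $R=T$, is sharp for each diffusion.

\begin{theorem}\label{thm:main}
For every positive recurrent diffusion \eqref{eq:sde}, every admissible $T$ and every $v\geq0$,
\[
\WW_T(L-q\iota,\,qvB)\asymp q\big(D(T)+|v-v_T|\sqrt T\big).
\]
Moreover, $\frac14D(T)\leq\ee J(T)\leq17D(T)$.
\end{theorem}

\begin{proof}
Write $D=D(T)$. We start with $J$. By \eqref{eq:trunc},
\[
\ee J(T)\leq12D+T\,\nn\big((\zeta-12D)^+\big)\leq17D .
\]
Let $E$ be a set of excursions with $\nn(E)=1/T$. With probability $1-1/e$ the first excursion in $E$ has index at most $T$, and its law is $\nn(\cdot\mid E)$, independently of that index. Thus $\ee J(T)\geq(1-1/e)\,\nn(\zeta\mid E)$. For $E=\{\bar\omega\geq T\}$, (E1) gives
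\[
\nn(\zeta\mid E)\geq\int_0^\infty(T\wedge z)\,m(z)\,\dd z=I(T).
\]
For $E=\{\chi_u>u\log(T/u)\}$ with $u\leq T$, (E2) gives $\nn(E)=1/T$ and
\[
\nn(\zeta\mid E)\geq\int_u^\infty\nn(\chi_z\mid E)\,m(z)\,\dd z\geq uM(u)\log(T/u).
\]
Together these show that $\ee J(T)\geq\frac12(1-1/e)D\geq D/4$.

The upper bound for $\WW_T$ follows from Theorem~\ref{thm:upper} with $R=T$, and $\ee\|B\|_T\leq2\sqrt T$.

For the lower bound, take any coupling, extend it so that all of $Y$ and $B$ are defined, and put $\Delta=\|\Lambda-\iota-vB\|_T$. Because $\Lambda$ is nondecreasing,
\[
Q':=\sup_{0\leq a\leq a'\leq T}\{-(a'-a)-v(B_{a'}-B_a)\}\leq2\Delta .
\]
By Brownian scaling $Q_{4T}$ has the law of $2Q'$, and so $\ee Q_T\leq4\,\ee\Delta$.

Let $G$ be the length of the longest subinterval of $[0,T]$ on which $\Lambda$ is constant. On such an interval $[a,a']$ we have $(a'-a)+v(B_{a'}-B_a)\leq2\Delta$, whence $G\leq4\Delta+2Q_T$. Also, $T/2-\Lambda_T\leq\Delta+Q_T$. It follows that
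\begin{equation}\label{eq:G}
\ee G\leq12\,\ee\Delta,\qquad\ee(T/2-\Lambda_T)^+\leq5\,\ee\Delta .
\end{equation}

By \eqref{eq:inv}, $\Lambda_T$ is a stopping time for the usual filtration generated by $H$ and $S$. Wald's identity gives $\ee S_{\Lambda_T}=\ee\Lambda_T$. We have $H\wedge T\leq G$ and, since $\ee B_T=0$, also $\ee\Lambda_T-T\leq\ee\Delta$. So the overshoot $O=H\wedge T+S_{\Lambda_T}-T\geq0$ satisfies $\ee O\leq13\,\ee\Delta$.

A jump of $S$ on $[0,\Lambda_T]$ is the length of a subinterval of $[0,T+O]$ on which $\Lambda$ is constant. Therefore
\[
J(T/2)\leq G+O+\big(S_{T/2}-S_{\Lambda_T\wedge(T/2)}\big).
\]
By optional stopping, the last term has mean $\ee(T/2-\Lambda_T)^+$. With \eqref{eq:G} we obtain $\ee J(T)\leq2\,\ee J(T/2)\leq60\,\ee\Delta$. Hence
\begin{equation}\label{eq:low}
D\leq240\,\WW_T(\Lambda-\iota,vB).
\end{equation}

Finally, $\big|\ee|\Lambda_T-T|-v\sqrt{2T/\pi}\big|\leq\WW_T(\Lambda-\iota,vB)$ for every $v\geq0$. Using this for both $v$ and $v_T$, together with the upper bound, we get
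\[
|v-v_T|\sqrt{2T/\pi}\leq\WW_T(\Lambda-\iota,vB)+CD .
\]
In view of \eqref{eq:low}, this completes the proof.
\end{proof}

\subsection{The Ornstein-Uhlenbeck case and other drifts}

If $\tau<\infty$ and $n$ is admissible, Theorem~\ref{thm:main} reads
\begin{equation}\label{eq:scaled}
\WW_1(L^n,B)\asymp\frac{D(n)}{v_\infty\sqrt n}+1-\frac{v_n}{v_\infty}.
\end{equation}
For monotone drifts this depends on the model through a single number. We write $d_P$ for the Prokhorov distance between laws on $C[0,1]$.

\begin{theorem}\label{thm:rou}
Let $Y$ be positive recurrent, with $\sigma$ constant and $b$ nonincreasing. Then $\tau<\infty$. If $N=nq^2/\tau^2\geq2$ and $n\geq s(x)$, then
\[
\WW_1(L^n,B)\asymp d_P(L^n,B)\asymp\frac{\log N}{\sqrt N}.
\]
If $x=0$ and such coefficients are allowed to depend on $n$, then $L^n$ converges weakly to $B$ in $C[0,\infty)$ if and only if $N\to\infty$.
\end{theorem}

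\begin{proof}
The density $p$ is log-concave, so its hazard rate $r=p/\bar F$ is nondecreasing. As $r(0)>0$,
\[
t_*:=v_\infty^2=2\int_0^\infty M^2=\frac4{\sigma^2}\int\frac p{r^2}<\infty .
\]
Let $y_*$ be the median of $p$, and $u_*=s(y_*)$. Restricting the two integrals to $[0,u_*]$ and $[0,y_*]$ gives $t_*\geq u_*/2$ and $t_*\geq2/(\sigma r(y_*))^2$. For $y>y_*$ it follows that
\[
s(y)-u_*=\frac2{\sigma^2}\int_{y_*}^y\frac p{r^2\bar F^2}\leq\frac{t_*}{\bar F(y)} .
\]
Hence $uM(u)\leq u_*/2+t_*\leq2t_*$ for $u>u_*$, and $uM(u)\leq u_*\leq2t_*$ for $u\leq u_*$. Since $n=Nt_*\geq u_*$, the horizon $n$ is admissible. Lemma~\ref{lem:D}(iii) gives, for $R\geq n$,
\[
\frac{D(R)}{v_\infty\sqrt n}\leq\frac2{\sqrt N}\log\frac{eR}{2t_*},\qquad1-\frac{v_R}{v_\infty}\leq\frac{8t_*}R .
\]
With $R=n$, \eqref{eq:scaled} yields the upper bound for $\WW_1$. With $R=nN$, Theorem~\ref{thm:upper} gives a coupling in which $\|L^n-(v_R/v_\infty)B\|_1\leq C\log N/\sqrt N$ outside an event of probability at most $1/N$. By Markov's inequality, $(1-v_R/v_\infty)\|B\|_1$ exceeds $1/N$ with probability at most $16/N$. The upper bound for $d_P$ follows.

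For the lower bounds, note that $L^n$ belongs to the set $\mathcal A$ of those $f\in C[0,1]$ for which $f+\sqrt N\iota$ is nondecreasing. Put $k=\frac18\log N$ and take $\lfloor N/k\rfloor$ nonoverlapping subintervals of $[0,1]$ of length $k/N$. Let $\Phi$ be the standard normal distribution function. On each subinterval, independently, $B+\sqrt N\iota$ decreases by at least $k/\sqrt N$ with probability
\[
\Phi(-2\sqrt k)\geq ce^{-4k}=c/\sqrt N .
\]
As $\lfloor N/k\rfloor\geq c\sqrt N$, the distance from $B$ to $\mathcal A$ is at least $k/(2\sqrt N)$ with probability at least $c$. Thus $\WW_1\geq ck/\sqrt N$ and $d_P\geq\min(c,k/(2\sqrt N))$, as required.

If $N\to\infty$, we obtain weak convergence on $[0,1]$, and on any $[0,K]$ after replacing $n$ by $Kn$. If $N$ stays bounded along a subsequence, then $L^n_1\geq-\sqrt N$ excludes a standard normal limit.
\end{proof}

For the \ROU\ process, put $a=\alpha/\sqrt{\sigma^2\gamma/2}$. Substituting the truncated normal density in the formula for $t_*$ gives
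\[
\frac nN=\frac2{\gamma\,\Phi(a)}\int_{-\infty}^a\frac{\Phi(z)^2}{\Phi'(z)}\,\dd z .
\]
With fixed parameters and any fixed $x$ we recover \cite[Theorem 3.5]{MS}, now with the exact order of the error. The same constants serve for all $\alpha$, $\gamma$ and $\sigma$.

\medskip
For general coefficients, the logarithmic rate is governed by Muckenhoupt's condition \cite{Mu}, the classical criterion for a spectral gap.

\begin{proposition}
Fix a positive recurrent diffusion \eqref{eq:sde} with $\tau<\infty$. Then $\WW_1(L^n,B)\to0$, and
\[
\liminf_{n\to\infty}\frac{\sqrt n}{\log n}\,\WW_1(L^n,B)>0 .
\]
The corresponding upper limit is finite if and only if $\sup_ys(y)\bar F(y)<\infty$.
\end{proposition}

\begin{proof}
We use \eqref{eq:scaled}. As $M$ is monotone and square integrable, for each $\varepsilon>0$ we have $M(u)\leq\varepsilon/\sqrt u$ beyond some $u_\varepsilon$. Then $D(n)\leq u_\varepsilon\log(en/u_\varepsilon)+2\varepsilon\sqrt n$ for $n\geq u_\varepsilon$, which proves convergence. The lower limit is positive because $D(n)\geq M(1)\log n$. If $uM(u)$ is bounded, the upper limit is finite by Lemma~\ref{lem:D}(iii). Conversely, if $D(n)=O(\log n)$, then $uM(u)\log u\leq D(u^2)=O(\log u)$.
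\end{proof}

As an illustration, take $\sigma^2=2$ and $b(y)=-\kappa(1+y)^{-a}$ with $\kappa>0$. The orders below hold as $n\to\infty$, with constants depending on $\kappa$ and $a$.
\begin{itemize}
\item If $0\leq a<1$, then $s(y)\bar F(y)$ has order $y^{2a}$ and $\log s(y)$ has order $y^{1-a}$. Hence $\WW_1(L^n,B)$ has exact order $n^{-1/2}(\log n)^{(1+a)/(1-a)}$.
\item If $a=1$ and $\kappa>3$, then $uM(u)$ has order $u^{2/(\kappa+1)}$. Hence $\WW_1(L^n,B)$ has exact order $n^{2/(\kappa+1)-1/2}$.
\item If $a=1$ and $\kappa=3$, then $\tau=\infty$, $D(n)$ has order $\sqrt n$ and $v_n^2$ has order $\log n$. The $\WW_1$-distance from $(L_{nt}-qnt)/(qv_n\sqrt n)$ to $B$ has exact order $(\log n)^{-1/2}$.
\end{itemize}

\subsection{Other boundaries}

A single lower or upper boundary at any level reduces to \eqref{eq:sde} by a translation and, if necessary, a change of sign. Both operations preserve the property that the drift is nonincreasing.

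Two boundaries need no new argument either. Let $b$ and $\sigma>0$ be continuous on $[0,d]$, and consider
\[
\dd Y_t=b(Y_t)\,\dd t+\sigma(Y_t)\,\dd W_t+\dd L_t-\dd U_t,\qquad Y_0=x\in[0,d],
\]
where the loss process $U$ keeps $Y$ below $d$. Normalize $p$ on $[0,d]$, and set $M(u)=m(u)=0$ for $u\geq s(d)$.

\begin{proposition}
With these conventions, Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:rou} hold for $L$ in the doubly reflected model, under their respective hypotheses and with the same constants. They hold for $U$ when all quantities are computed from $d-Y$.
\end{proposition}

\begin{proof}
The time change now deletes the time that $\beta$ spends above $s(d)$, which produces reflection at that level. So \eqref{eq:inv} remains valid. The subsequent proofs need only that $m$ is a locally bounded, piecewise continuous probability density that is positive near zero. In Theorem~\ref{thm:rou}, the hazard rate is nondecreasing on $[0,d)$, and $uM(u)=0$ for $u\geq s(d)$. Finally, $U$ is the idleness process of $d-Y$.
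\end{proof}

In particular, this gives the order of the error in the functional central limit theorems for the doubly reflected model of \cite{HMS}, uniformly in $\alpha$, $\gamma$, $\sigma$ and $d$.

\end{document}
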